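# How many liars does it take? A square-root threshold for fast consensus control of uniformly random opinions on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of liars needed to bring a bounded confidence population to consensus quickly, when its $N$ truth-tellers start from independent uniform opinions on a circle. We consider smoothed kernels satisfying two explicit shape conditions, with a small confidence radius $R$ outside a countable set. The least time in which $K$ liars can gather everyone near a goal opinion then jumps at $K\approx\sqrt N$. With high probability it is of order $N/K$, up to a factor $\log N$, for $1\le K\ll\sqrt N$, and of order $\log(N/K)$ for $\sqrt N\ll K\ll N$. We prove more for sufficiently regular kernels that have a corner at the origin and make every Fourier mode of the uniform state unstable. Above the threshold, liars who publicly misreport their initial opinions, and afterwards behave as truth-tellers, can produce any prescribed distribution of opinions, to any fixed accuracy, in logarithmic time. The kernel $(1-|x-y|/R)_+^3$ satisfies all our conditions.

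## 1 Introduction

In the Hegselmann-Krause (HK) model [1], agents compromise only with those whose opinions are close to their own. When the confidence radius is small, the population typically splits into clusters. Glendinning, Gomes and Wolfram [2] proposed to control this process from within, through a liar who shows apparent opinions to the other agents. They close by asking how many liars are needed to reach a desired consensus under bounded confidence, if each liar shows one opinion to everybody.

The answer depends on how long the liars may take. Among $N$ truth-tellers, $K$ liars change each velocity by $O(K/N)$, which suggests that they need a time of order $N/K$. The kinetic description points the same way: liars enter it through their relative mass, so on bounded time intervals they disappear when $K=o(N)$.

We show that this picture can fail abruptly. We take opinions on a circle, initially independent and uniform, and a kernel and radius as in Section 3. If $K\ll\sqrt N$, the population forms essentially the clusters that it would have formed anyway, and keeps them for a time of order at least $N/(K\log N)$, whatever lies are told. If $\sqrt N\ll K\ll N$, the liars can gather everyone near any goal in time of order $\log(N/K)$. Their total direct effect on each agent over this time tends to zero. They succeed by overriding the sampling fluctuations that decide how the uniform state breaks up.

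This first result allows private lies. Our second result, for kernels with a corner and no stable or neutral Fourier modes, uses much weaker liars. Each makes one public false statement at time zero and then updates it exactly as a truth-teller would. Above the same threshold, this suffices to approximate any distribution of opinions.

The paper is organised as follows. Section 2 reviews earlier work, and Section 3 gives the model and the two theorems. In Section 4, we pass to a kinetic description and construct the uncontrolled trajectories that the liars exploit. We prove the threshold in Section 5 and treat a single public lie in Section 6. Section 7 concludes, and the Appendix verifies our conditions for explicit kernels.

## 2 Consensus control by a minority

One formulation of consensus control uses a leader. Wongkaew, Caponigro and Borzì [3] study stabilisation and local controllability of the HK model with one leader. Dietrich, Martin and Jungers [4] show that one leader with a bounded range can gather a finite population at any target, so without a time constraint a single strategic agent can be enough. Kurz [5] bounds the worst-case convergence time of the discrete HK model in terms of the number of strategic agents, without prescribing the outcome. In the kinetic formulations [2, 6], the leaders or liars carry a fixed positive mass. See [7] for a review.

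A second line of work concerns the uncontrolled break-up of the uniform state. Garnier, Papanicolaou and Yang [8] and Wang, Li, E and Chazelle [9] predict the spacing of HK clusters from the fastest Fourier mode. For smooth kernels motivated by transformers, Bruno, Pasqualotto and Agazzi [10] prove that this mode dominates after a time of order $\log N$. Its subsequent collapse to one cluster per period is their Assumption 3. Step 1 of Section 5.2 is a controlled version of their dominance result. For our kernels we also prove the collapse, and the persistence of the clusters against every strategy.

The scale $\sqrt N$ is familiar for adversaries in coin flipping by majority [11] and in discrete consensus protocols [12]. The use of small controls to select natural trajectories goes back at least to [13], and appears for swarms in [14]. The difficulty here is global. Cancelling the fluctuations is of no use unless some natural route leads from the uniform state to the goal, although the confidence radius is small. We construct such routes through equally spaced clusters.

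Several tools are classical. Proposition 4.1 is a Lyapunov-Perron argument, and Proposition 6.2 adapts the inclination lemma [15]. Reversed in time, our dynamics are a repulsive gradient flow; see [16, 17] for convergence results for flows of this type. Proposition 4.4 is a discrete counterpart of the entropy estimate for the nonlocal porous medium equation [18].

## 3 Microscopic model of liars

Opinions lie on $\mathbb T=\mathbb R/\mathbb Z$, and the interaction function is $P(x,y)=p(\operatorname{dist}(x,y)/R)$ with $0<R<1/2$. Set $g(z)=z\,p(|z|)$. Throughout, we assume that $p$ is continuous, $p(0)=1$, $p>0$ on $[0,1)$ and $p=0$ on $[1,\infty)$. We also assume that $g'$ is Lipschitz, that $g''$ has bounded variation, and that $g'<0$ on some interval $(1-\delta,1)$.

Let $\phi$ be the $1$-periodic function equal to $Rg(z/R)$ for $|z|\le1/2$, and let $\psi=\phi'$. Liar $l$ shows the apparent opinion $y_{li}(t)$ to truth-teller $i$, so that
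$$\dot x_i=\frac1N\sum_{j=1}^N\phi(x_j-x_i)+u_i,\qquad u_i=\frac1N\sum_{l=1}^K\phi(y_{li}-x_i),\qquad i=1,\dots,N.\tag{1}$$
The $x_i(0)$ are independent and uniform. A *strategy* is any measurable choice of lies, made with knowledge of the initial opinions. Write $\rho=K/N$, and $\|\cdot\|$ for the supremum norm. Since $\phi$ is odd and continuous, strategies produce exactly the measurable controls with
$$|u_i(t)|\le\rho\|\phi\|.\tag{2}$$

### 3.1 Conditions on the kernel

Near the uniform state, the $k$-th Fourier mode grows at rate
$$\lambda_k=\int_{\mathbb T}\psi(z)\cos(2\pi kz)\,dz=R\,\Lambda(2\pi kR),\qquad \Lambda(\kappa)=\int_{\mathbb R}g'(z)\cos(\kappa z)\,dz.$$
Call a wavelength $\ell\ge1$ *monotone* if $g'(z)+g'(\ell-z)$ is non-increasing on $[0,\ell/2]$. We will use three conditions on $p$.

- **(H1)** The wavelength $\ell=1$ is monotone.
- **(H2)** For every maximiser $\kappa>0$ of $\Lambda$, the wavelength $2\pi/\kappa$ exceeds $1$ and is monotone.
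- **(H3)** We have $\Lambda>0$ on $(0,\infty)$ and $g''(0+)<0$. On $(0,\infty)$, $g''$ is absolutely continuous with a derivative of bounded variation.

The profile $p(z)=(1-z)_+^3$ satisfies all three. The smoothed indicator of [2], with cubic interpolation between radii $r_1<r_2=R$, satisfies (H1) when $r_1\le r_2/5$, and (H2) when $r_1/r_2$ is sufficiently small. These claims are proved in the Appendix.

### 3.2 Main results

Fix a goal $x_d\in\mathbb T$ and $0<\varepsilon\le1/8$. Let $T_\varepsilon$ be the infimum of the times at which some strategy achieves $\operatorname{dist}(x_i,x_d)\le\varepsilon$ for every $i$. *With high probability* means with probability tending to one as $N\to\infty$. Constants $c,C>0$ may depend on $p$, $R$, $\varepsilon$ and the goal, but never on $N$ or $K$.

**Theorem 3.1.**

(a) *Assume (H1) with $R$ sufficiently small, or (H3) with any $R<1/2$. If $K/\sqrt N\to\infty$ and $K/N\to0$, then with high probability*
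$$c\log(N/K)\le T_\varepsilon\le C\log(N/K).$$
*The upper bound is achieved by a strategy for which $x_i(t)\to x_d$ as $t\to\infty$, for every $i$.*

(b) *Assume (H2), with $R$ sufficiently small and outside a countable set. If $K\ge1$ and $K/\sqrt N\to0$, then with high probability*
$$\frac{cN}{K\log N}\le T_\varepsilon\le\frac{CN}{K}.$$
*On the same event, every strategy satisfies $\frac1N\sum_i\operatorname{dist}(x_i(t),x_i^0(t))\le\varepsilon$ for all $t\le cN/(K\log N)$, where $x^0$ is the solution without liars.*

We say that the liars tell *a single public lie* if $y_{li}=y_l$ for all $i$ and
$$\dot y_l=\frac1N\sum_{j=1}^N\phi(x_j-y_l)+\frac1N\sum_{m=1}^K\phi(y_m-y_l).\tag{3}$$
Only the values $y_l(0)$ are then chosen. Such liars are perfectly consistent between listeners and move exactly like truth-tellers, which are the social constraints behind Sections 3.3 and 3.5 of [2]. Let $W_2$ denote the quadratic Wasserstein distance on $\mathbb T$.

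**Theorem 3.2.** *Assume (H3) and $R<1/2$. Let $\mu$ be any probability measure on $\mathbb T$, and let $\varepsilon>0$. If $K/\sqrt N\to\infty$ and $K/N\to0$, there is a deterministic time $t\le C\log(N/K)$ such that, with high probability, a single public lie achieves*
$$W_2\Big(\frac1N\sum_{i=1}^N\delta_{x_i(t)},\,\mu\Big)\le\varepsilon.$$

**Remark 3.1.** The proof of Theorem 3.1(b) shows that, below the threshold and up to time $cN/(K\log N)$, the population stays close to a distribution of period at most $1/2$. It is therefore far from every point mass. For $p(z)=(1-z)^3_+$ and $R$ as in (b), the threshold for fast approximate consensus is thus the same for a single public lie as for unrestricted private lies.

**Remark 3.2.** Theorem 3.2 fails if some $\lambda_k<0$. For the empirical measure $\mu$ of the truth-tellers, put $\mathcal E(\mu)=\sum_{m\ne0}\lambda_m|\hat\mu(m)|^2/(2\pi m)^2$. Writing (1) as $\dot x_i=v_i+u_i$, we have $\dot{\mathcal E}=\frac2N\sum_iv_i(v_i+u_i)\ge-\rho^2\|\phi\|^2/2$. Now $\mathcal E$ is continuous in $W_2$ and is initially $o(1)$ in probability. Hence the density $1+\cos2\pi kx$, which has $\mathcal E<0$, cannot be approached in time $o(\rho^{-2})$.

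**Remark 3.3.** The circle matters. On an interval, the mean opinion moves at speed at most $\rho\|\phi\|$, so a goal at distance $2\varepsilon$ from the initial mean always takes time at least $cN/K$.

## 4 Kinetic description

We describe a population by a map $X(s)=s+\xi(s)$ from labels to lifted opinions, where $\xi$ is bounded, Borel and $1$-periodic. Its distribution $\mu_\xi$ is the image of Lebesgue measure under $X$, and its velocity field is
$$v_\xi(x)=\int_0^1\phi(X(s)-x)\,ds.$$
The uncontrolled dynamics are
$$\dot\xi=F(\xi),\qquad F(\xi)(s)=v_\xi(X(s)).\tag{4}$$
This is the Lagrangian form of the kinetic equation of [2] without diffusion or liars. The uniform state is the equilibrium $\xi=0$.

The microscopic model is included. Order the initial opinions in $(0,1)$, and put $X_t(s)=x_i(t)$ for $(i-1)/N<s\le i/N$. Then (1) reads $\dot\xi=F(\xi)+u$. The Dvoretzky-Kiefer-Wolfowitz inequality [19] gives, for the initial datum $\xi_0$,
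$$\mathbb P(\|\xi_0\|>r)\le2e^{-2Nr^2}.\tag{5}$$

The map $F$ is globally Lipschitz in the supremum and $L^2$ norms, so (4) is solvable in both time directions. The flow conserves $\int\xi$, and commutes with shifting labels and with adding constants. We have
$$W_2(\mu_\xi,\mu_{\tilde\xi})\le\|\xi-\tilde\xi\|_2,\qquad\|v_\xi-v_{\tilde\xi}\|_{C^1}\le C\|\xi-\tilde\xi\|_1.\tag{6}$$
The derivative of $F$ is the $L^2$-symmetric operator
$$J(\xi)\eta=\mathcal K_\xi\eta+v_\xi'(X)\eta,\qquad\mathcal K_\xi\eta(s)=\int_0^1\psi(X(s')-X(s))\eta(s')\,ds'.\tag{7}$$
In both the supremum and the $L^2$ operator norm, $J(\xi)-J(\tilde\xi)$ is bounded by $C\|\xi-\tilde\xi\|$. The operator $L=J(0)$ is convolution with $\psi$. It is compact, with eigenvalues $\lambda_k$. The remainder $G=F-L$ satisfies
$$\|G(\xi)-G(\tilde\xi)\|\le C(\|\xi\|+\|\tilde\xi\|)\|\xi-\tilde\xi\|.\tag{8}$$

### 4.1 Solutions near the uniform state

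Let $\omega>0$ differ from every $\lambda_k$. Let $\Pi^+$ project onto the finitely many Fourier modes with $\lambda_k>\omega$, and put $\Pi^-=I-\Pi^+$. For some $\delta>0$ and all $t\ge0$,
$$\|e^{tL}\Pi^-\|\le Ce^{(\omega-\delta)t},\qquad\|e^{-tL}\Pi^+\|\le Ce^{-(\omega+\delta)t}.\tag{9}$$

**Proposition 4.1.** *There are $r_0,C_0>0$, depending on $\omega$, with the following property. Let $0<T\le\infty$ and $0<\varrho\le r_0$. Suppose that a $C^1$ curve $z$ and a function $q=\Pi^-q$ satisfy*
$$\|z(t)\|\le r_0,\qquad\|F(z(t))-\dot z(t)\|\le\varrho e^{\omega t}\quad(-T\le t\le0),\qquad\|q\|\le\varrho e^{-\omega T}.$$
*Then (4) has a solution $z+\eta$ with $\|\eta(t)\|\le C_0\varrho e^{\omega t}$ on this interval, and with $\Pi^-\eta(-T)=q$ if $T<\infty$. It depends continuously on the data, in the norms displayed.*

**Proof**: Put $f=G(z+\eta)-G(z)+F(z)-\dot z$. It suffices to solve
$$\eta(t)=e^{(t+T)L}q+\int_{-T}^te^{(t-t')L}\Pi^-f\,dt'-\int_t^0e^{(t-t')L}\Pi^+f\,dt',$$
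omitting the first term if $T=\infty$. Use the norm $\|\eta\|_\omega=\sup_te^{-\omega t}\|\eta(t)\|$. By (9), the right hand side has norm at most $C_1(\varrho+\|f\|_\omega)$, with $C_1$ independent of $T$. Take $C_0=4C_1$. By (8), on the ball $\|\eta\|_\omega\le C_0\varrho$ the map $\eta\mapsto f$ has Lipschitz constant $O(r_0)$, and $\|f\|_\omega\le\varrho$ at $\eta=0$. For small $r_0$ we obtain a uniform contraction of this ball. $\blacksquare$

### 4.2 From the uniform state to a lattice

For a wave number $n$, define the cells $I_j=[(j-\frac12)/n,(j+\frac12)/n)$. The *lattice* is the equilibrium $\xi^*$ with $X=j/n$ on $I_j$. Its velocity field is $-\phi_n$, where
$$\phi_n(x)=\frac1n\sum_{j=1}^n\phi(x+j/n),\qquad\psi_n=\phi_n'.$$

Suppose that $\lambda_n>0$. The curve $z=-e^{\lambda_nt}\sin2\pi ns$ has residual $O(e^{2\lambda_nt})$. Apply Proposition 4.1 after a time shift, with $T=\infty$ and $\omega\in(\lambda_n,2\lambda_n)$. The contraction preserves continuous, odd, $1/n$-periodic functions. Hence (4) has a solution $\gamma$ of this kind with
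$$\gamma(t)=-e^{\lambda_nt}\big(\sin2\pi ns+o(1)\big)\quad\text{uniformly as }t\to-\infty.\tag{10}$$
Write $X_t=s+\gamma(t)$ and $v_t=v_{\gamma(t)}$. By symmetry, $v_t$ vanishes at the ends of $H=[0,1/2n]$. The curves $X_t(s)$ solve $\dot x=v_t(x)$, and $\int_{-\infty}^0\|v_t'\|\,dt<\infty$. Thus each $X_t$ is increasing and bi-Lipschitz, and maps $H$ onto itself.

We say that $n$ *collapses* if $\lambda_n>0$ and some such solution satisfies
$$v_t(x)\le-c\sin2\pi nx\quad\text{on }H,\text{ for all large }t.\tag{11}$$
In that case $\tan(\pi nX_t(s))$ decays exponentially for $0\le s<1/2n$, so
$$|X_t(s)-j/n|\le\frac{Ce^{-ct}}{\operatorname{dist}(s,\partial I_j)},\qquad s\in I_j,\ t\ge0.\tag{12}$$
It follows that $\gamma(t)\to\xi^*$ in $L^2$, and that $\phi_n\ge c\sin2\pi nx$ on $H$.

**Proposition 4.2.** *If $\psi_n$ is non-increasing and non-constant on $H$, then $n$ collapses. Moreover, every monotone wavelength has a neighbourhood, depending only on $p$, such that $n$ collapses whenever $1/(nR)$ lies in it.*

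**Proof**: Integration by parts gives $\lambda_n=\int\psi_n\cos2\pi nx\,dx>0$. Since $\psi'$ has bounded variation, expanding $v_\xi'(x)=-\int\psi(s+\xi(s)-x)\,ds$ gives $\|v_\xi'-(L\xi)'\|\le C\|\xi\|^2$. By (10), the function $v_t+\lambda_ne^{\lambda_nt}\sin2\pi nx$ therefore has derivative $o(e^{\lambda_nt})$ as $t\to-\infty$. It vanishes at both ends of $H$, so $v_{t_0}\le-c\sin2\pi nx$ on $H$ at some time $t_0$.

By symmetry, $v_t(x)=n\int_H[\phi_n(X_t(s)-x)-\phi_n(X_t(s)+x)]\,ds$. Differentiating,
$$\partial_tv_t(x)=n\int_H\big[\psi_n(X_t(s)-x)-\psi_n(X_t(s)+x)\big]\,v_t(X_t(s))\,ds.$$
For $x,y\in H$ we have $|y-x|\le\operatorname{dist}(y+x,\frac1n\mathbb Z)$, so the bracket is non-negative. This linear equation for $v_t$ therefore preserves $v_t\le0$ on $H$. Hence $\partial_tv_t\le0$ on $H$ for $t\ge t_0$, which proves (11).

For the second claim, rescale labels and opinions by $n$ and time by $R$. The $1/n$-periodic problem becomes the problem with wave number one and force $\sum_{j\in\mathbb Z}g(\ell(z+j))$, where $\ell=1/(nR)$. At a monotone wavelength $\ell_0$, the first part applies.

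This force depends continuously on $\ell$ in $C^1$, with locally bounded $C^{1,1}$ norm. The contraction defining $\gamma$ is therefore uniform near $\ell_0$, and $\gamma(t)$ is continuous in $\ell$ for each $t$. The bound $\phi_n\ge c\sin2\pi nx$ also persists, with a smaller $c$. By (6), there is a $\delta>0$, uniform near $\ell_0$, such that $\|\gamma(t)-\xi^*\|_1<\delta$ implies $v_t\le-\frac c2\sin2\pi nx$ on $H$. This in turn makes $\|\gamma(t)-\xi^*\|_1$ decrease. For $\ell$ near $\ell_0$, continuity gives $\|\gamma(t)-\xi^*\|_1<\delta$ at some time, and (11) follows. $\blacksquare$

### 4.3 From a lattice to an arbitrary configuration

Populations with $X=z_j$ on $I_j$, where $z_{j+n}=z_j+1$, keep this form and solve
$$\dot z_i=\frac1n\sum_{j=1}^n\phi(z_j-z_i).\tag{13}$$
We call the lattice *backward attracting* if every solution with $z_1<\dots<z_n<z_1+1$ and $\sum_{j=1}^n(z_j-j/n)=0$ satisfies $z_j(t)\to j/n$ exponentially as $t\to-\infty$.

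In the next two proofs we reverse time. Then $\dot z_i=(\phi*\nu)(z_i)$, where $\nu=\frac1n\sum_j\delta_{z_j}$. The gaps $h_i=z_{i+1}-z_i$ stay positive, and
$$\dot h_i=\int_{z_i}^{z_{i+1}}\psi*\nu\,dx.\tag{14}$$

**Proposition 4.3.** *For sufficiently small $R$, the lattice with $n=\lfloor1/R\rfloor+1$ is backward attracting.*

**Proof**: We first find all equilibria with gaps $h_i\ge0$. Let $\tau_m=\sum_{i\le m<j}g((z_j-z_i)/R)$ be the force across gap $m$. At an equilibrium, $\tau_m-\tau_{m-1}=\sum_{j\in\mathbb Z}g((z_j-z_m)/R)=0$. Hence all the $\tau_m$ equal some $\tau\ge0$.

Suppose that $\tau>0$. Then $h_i=R(1-a_i)$ with $a_i>0$, and $\sum_ia_i=n-1/R\le1$. So $h_i+h_{i+1}\ge R$, only neighbours interact, and $g(1-a_i)=\tau$ for all $i$. Let $a=\min_ia_i\le1/n$. Since $g(1)=g'(1)=0$, we have $\tau\le Ca^2$. For large $n$, the equation $g=\tau$ thus has exactly two roots in $(0,1)$. One is $1-a$, and the other is at most $2\tau<a$. If some $1-a_i$ were the small root, then $a_i+a>1$, contradicting $\sum_ia_i\le1$. So all gaps are equal.

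If $\tau=0$, each gap is either zero or at least $R$. Some gap is zero, because $nR>1$.

The dynamics are a gradient flow, so the limit set of the gaps is a connected set of equilibria. Suppose that it does not contain the lattice. Then $\tau=0$ on it, and some fixed gap $h_i$ tends to zero. At large times, every particle is either very close to this gap or at distance at least $R-o(1)$ from it. Since $\psi(0)=1$ and $\psi(R)=0$, equation (14) gives $\dot h_i>0$, a contradiction.

Finally, put $d_i=z_i-i/n$. The linearisation at the lattice is $\dot d_i=-\frac1n\psi(1/n)(d_{i+1}-2d_i+d_{i-1})$. For small $R$ we have $\psi(1/n)<0$, so the lattice is exponentially stable within $\sum_id_i=0$. $\blacksquare$

Under (H3) we can also use arbitrarily fine lattices. This condition gives
$$-\psi''=a\delta_0+B,\qquad a>0,\qquad\int_{\mathbb T}B=-a,$$
where $B$ is even and has finite total variation $V$. Consequently
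$$(2\pi k)^2\lambda_k\to a,\qquad c_0:=\inf_{k\ge1}(2\pi k)^2\lambda_k>0.\tag{15}$$

**Proposition 4.4.** *Assume (H3). For all sufficiently large $n$, the wave number $n$ collapses and the lattice is backward attracting.*

**Proof**: On $(0,1/n)$, $\psi_n''$ is a Riemann sum for $-B$, so
$$|\psi_n''-a|\le V/n.\tag{16}$$
For large $n$, $\psi_n$ is thus strictly convex there and symmetric about $1/2n$. Proposition 4.2 gives the collapse.

For the second claim, we show that the discrete entropy $\mathcal S=\frac1n\sum_i\log(nh_i)\le0$ increases in reversed time. Let $d(s)$ be the piecewise linear function with $d(i/n)=d_i=z_i-i/n$, and define $U(s+d(s))=-d(s)$. Then $1+U'=1/(nh_i)$ on gap $i$. A change of variables, together with $\|d\|_2^2\ge\frac1{3n}\sum_id_i^2$, gives
$$\int U=0,\qquad\|U\|_2=\|d\|_2,\qquad\|d'\|_2^2=n\sum_i(h_i-1/n)^2\le12n^2\|d\|_2^2.$$
Let $Z$ be the sawtooth equal to $\frac1n\big(\frac12-\frac{x-z_i}{h_i}\big)$ on gap $i$, so that $\nu=1+(U+Z)'$. By (14),
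$$\dot{\mathcal S}=\langle1+U',\psi*\nu\rangle=\langle U,aU+B*U\rangle+a\langle U,Z\rangle+\langle B*U,Z\rangle.$$
By (15), the first term is at least $c_0\|d\|_2^2$. Direct integration shows that the second equals $\frac a{12n}\sum_i(h_i-1/n)^2\ge0$.

To bound the third, let $Z_0$ be the sawtooth of the lattice. Let $\Sigma$ and $\Sigma_0$ be the primitives of $Z$ and $Z_0$ that vanish at the respective particles. Then $\|\Sigma_0\|=1/(8n^2)$ and $\|Z_0\|=1/(2n)$. On gap $i$ we have $\Sigma(x)=nh_i\,\Sigma_0(x+U(x))$. Using $h_i\le1$,
$$\|\Sigma-\Sigma_0\|_2\le\frac1{8n}\Big(\sum_i(h_i-1/n)^2\Big)^{1/2}+\frac{\|U\|_2}{2n}\le\frac{\|d\|_2}{\sqrt n}.$$
Integration by parts now gives $|\langle B*U,Z-Z_0\rangle|\le Vn^{-1/2}\|d\|_2^2$.

Next, $b=B*Z_0$ has period $1/n$ and mean zero, with $\|b\|\le V/(8n^2)$ and $\|b'\|\le V/(2n)$. It is orthogonal to each hat function of the lattice, and hence to $d$. Therefore
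$$|\langle B*U,Z_0\rangle|=\Big|\int d(s)\big[b(s+d(s))(1+d'(s))-b(s)\big]ds\Big|\le\|b'\|\|d\|_2^2+\|b\|\|d\|_2\|d'\|_2\le\frac Vn\|d\|_2^2.$$

Altogether, $\dot{\mathcal S}\ge(c_0-2Vn^{-1/2})\|d\|_2^2\ge\frac{c_0}2\|d\|_2^2$ for large $n$. Since $\mathcal S\le0$ and $d$ is bounded and Lipschitz in time, $d\to0$. Near the lattice, $-\mathcal S$ is comparable to $\|d\|_2^2$, so the convergence is exponential. $\blacksquare$

## 5 Private lies

### 5.1 Many liars

**Proof of Theorem 3.1(a)**: There is a wave number $n$ that collapses and whose lattice is backward attracting. Under (H3) this is Proposition 4.4. Under (H1), take $n=\lfloor1/R\rfloor+1$. Then $1/(nR)\to1$ as $R\to0$, so Propositions 4.2 and 4.3 apply.

Choose $z_1(0)<\dots<z_n(0)$ with mean $x_d$ and diameter less than $\min(\varepsilon,R)$. Under (13), their convex hull contracts to $x_d$. Rotate the circle so that $\sum_j(z_j-j/n)=0$; this does not change the law of the initial data. Then $z(t)$ tends exponentially to the lattice as $t\to-\infty$. The liars will guide the population first along $\gamma$ and then along $z$.

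Put $\sigma=\rho\|\phi\|/(3+10\|\psi\|)$. By (5), with high probability $\|\xi_0\|\le\sigma$, and $1/N\le\sigma$ for large $N$. Choose labels $s_i$ within $\sigma$ of $i/N$ and at distance at least $\sigma$ from all cell boundaries. For any solution of (4) with $X_t$ non-decreasing,
$$\Big|\frac1N\sum_j\phi(X_t(s_j)-x)-v_t(x)\Big|\le\|\psi\|\int_0^1\big[X_t(s+2\sigma)-X_t(s-2\sigma)\big]ds=4\sigma\|\psi\|.$$
Hence the paths $X_t(s_i)$ solve (1) with controls of size at most $4\sigma\|\psi\|$. An initial offset of at most $3\sigma$ from these paths can be removed linearly over one time unit, with an additional control of size at most $3\sigma(1+2\|\psi\|)$. The total respects (2).

First, join $\gamma$ at its time $-C\log(1/\sigma)$, when $\|\gamma\|\le\sigma$. The offset is at most $3\sigma$. By (12), after a time $O(\log(1/\sigma))$ every agent is within $\sigma$ of its lattice point. Next, join $z$ at its time $-C\log(1/\sigma)$, when it is within $\sigma$ of the lattice, and follow it forever. This proves the upper bound and the convergence to $x_d$.

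For the lower bound, Gronwall's inequality gives $\|\xi(t)\|\le C\rho e^{Ct}$ for every strategy. Reaching the goal requires $|\xi|\ge3/8$ at the label opposite $x_d$. $\blacksquare$

### 5.2 Few liars

The main obstacle is that liars can hold some truth-tellers between the clusters, where they act as bridges. We will show that only $O(K\log N)$ agents can be held there for long.

**Proof of Theorem 3.1(b)**: The function $\Lambda$ is entire, tends to zero along the real axis, and behaves like $c\kappa^2$ at zero. So, outside a countable set of radii, the $\lambda_k$ with $k\ge1$ are distinct. Let $\lambda=\lambda_n$ be the largest. As $R\to0$, the number $2\pi nR$ approaches the compact set of maximisers of $\Lambda$. By (H2) and Proposition 4.2, for small $R$ we have $n\ge2$ and $1/n>R$, and $n$ collapses.

Fix $\omega\in(\lambda/2,\lambda)$ above all other eigenvalues. Write $\Pi^+\xi_0=-A\sin2\pi n(s-s_0)$ with $A\ge0$. With high probability:

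1. $\|\xi_0\|\le N^{-1/2}\log N$.
2. $A\ge N^{-1/2}\max\{1/\log N,(K/\sqrt N)^{1/2}\}$.
3. Every arc of length $r\ge N^{-1}\log N$ contains at most $CNr$ initial opinions.
4. Any two initial opinions are at least $N^{-3}$ apart.

The first property follows from (5). The second follows from the central limit theorem, because $\frac1N\sum_je^{-2\pi inx_j(0)}=-2\pi in\hat\xi_0(n)+O(\|\xi_0\|^2)$. The last two follow from Chernoff's inequality and union bounds.

We work on this event, and shift opinions and labels so that $s_0=0$. The estimates in Steps 1-3 are uniform over strategies. We now write $v_t=v_{\xi(t)}$.

*Step 1: the natural pattern forms.* Put $t_N=\lambda^{-1}\log(1/A)=O(\log N)$ and $\eta(t)=\xi(t)-\gamma(t-t_N)$. By (10), $\eta(0)=\Pi^-\xi_0+o(A)$. For $0\le t\le t_N$, the terms containing $\eta(0)$ and $u$ in Duhamel's formula are bounded by
$$C\|\xi_0\|e^{\omega t}+\big(C\rho+o(A)\big)e^{\lambda t}\le\delta_Ne^{\omega(t-t_N)},\qquad\delta_N=C\|\xi_0\|A^{-\omega/\lambda}+\frac{C\rho}A+o(1)\to0.$$
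Let $k(t)=e^{-\omega(t-t_N)}\|\eta(t)\|$. While $k\le1$, estimate (8) gives
$$k(t)\le\delta_N+Ce^{\omega(t-t_N)}\int_0^te^{(\lambda-2\omega)(t-t')}k(t')\,dt'.$$
Since $2\omega>\lambda$, it follows that $k\le2\delta_N$ on $[0,t_N-M_0]$ for a sufficiently large constant $M_0$. Gronwall's inequality covers any further bounded interval. Thus, for each fixed $M$,
$$\sup_{t\le t_N+M}\|\eta(t)\|\to0,\qquad\int_0^{t_N+M}\|v_t'\|\,dt\le C\int_0^{t_N+M}\|\xi(t)\|\,dt\le C(M).\tag{17}$$

*Step 2: few agents remain between the clusters.* Call the closed arcs of radius $h$ about the points $j/n$ *cores*, and those about the points $(j+\frac12)/n$ *divides*. Since $\phi_n\ge c\sin2\pi nx$ on $H$, we may choose $h,c_1>0$ such that $\psi_n\ge2c_1$ on cores and $\psi_n\le-2c_1$ on divides. We also require
$$h<1/8,\qquad1/n-2h>R,\qquad2h\|\psi\|\le\|\phi\|.$$
By (6), there is a $\delta\in(0,\varepsilon/2]$ such that, for large $N$, the bound $\|\xi(t)-\xi^*\|_1\le\delta$ implies the following:

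- $v_t'\le-c_1$ on cores, and $v_t'\ge c_1$ on divides.
- On the closed arcs between cores and divides, every agent moves towards the adjacent core with speed bounded below, whatever the control.

Choose $M_1$ such that $\|\gamma(t)-\xi^*\|_1\le\delta/4$ for $t\ge M_1$, and put $t_1=t_N+M_1$. Let $t^*\le\infty$ be the first later time at which $\|\xi-\xi^*\|_1=\delta$. During $[t_1,t^*]$, agents cannot leave cores or enter divides. An agent outside the divides reaches a core in bounded time.

Suppose that two agents are in the same divide at time $t\in[t_1,t^*]$. They have been there since $t_1$, so their distance $\Delta$ satisfies $\dot\Delta\ge c_1\Delta-C\rho$. Hence $\Delta(t_1)\le2he^{-c_1(t-t_1)}+C\rho$. Before $t_1$ we have $|\dot\Delta|\le\|v_t'\|\Delta+C\rho$, and (17) gives
$$\Delta(0)\le C\big(e^{-c_1(t-t_1)}+\rho\log N\big).\tag{18}$$
By property 3, the fraction $m(t)$ of agents outside the cores therefore satisfies
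$$m(t)\le C\big(e^{-c_1(t-t_1)}+\rho\log N\big),\qquad t_1\le t\le t^*.\tag{19}$$

*Step 3: the clusters hardly move.* Let $\delta'\in(0,h)$ be small. The constants $C$ in this step do not depend on $\delta'$. Put $t_2=t_N+M_2$, and let group $j$ consist of the agents whose labels lie in $I_j$ and who are within $\delta'$ of $j/n$ at time $t_2$. By (12) and (17), we may fix $M_2$ so large that $e^{-c_1(M_2-M_1)}\le\delta'$ and the groups contain all but a fraction $\delta'$ of the agents. For large $N$ we have $t_2<t^*$. Until $t^*$, each group stays in its core. Its diameter stays below $3\delta'$, since $\dot\Delta\le-c_1\Delta+C\rho$ there.

Fix a $C^1$ function $\chi_j$ on $\mathbb T$ equal to $x-j/n$ on core $j$ and to zero on the other cores. Put $Y_j=\frac1N\sum_i\chi_j(x_i)$. As $\phi$ is odd,
$$\dot Y_j=\frac1{2N^2}\sum_{i,k}\big(\chi_j'(x_i)-\chi_j'(x_k)\big)\phi(x_k-x_i)+O(\rho).$$
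A pair in the same core contributes zero. So does a pair in different cores, because the cores are more than $R$ apart. Thus $|\dot Y_j|\le C(m(t)+\rho)$. Since $|Y_j(t_2)|\le C\delta'$, estimate (19) gives $|Y_j(t)|\le C(\delta'+t\rho\log N)$.

Group $j$ has mass at least $1/n-\delta'$, and the other agents contribute $O(\delta')$ to $Y_j$. Each member is therefore within $C(\delta'+t\rho\log N)$ of $j/n$. The agents in no group have moved a bounded distance. Hence
$$\|\xi(t)-\xi^*\|_1\le C(\delta'+t\rho\log N),\qquad t_2\le t\le t^*.$$
Taking $\delta'$ and then $c$ sufficiently small, we obtain $t^*>c/(\rho\log N)$.

Until $t_2$, every strategy keeps $\xi$ uniformly within $o(1)$ of the $1/n$-periodic function $\gamma(t-t_N)$. From then until $t^*$, every core is occupied and $\|\xi-\xi^*\|_1\le\varepsilon/2$. At none of these times do the opinions fit in an arc of length $1/4$, which proves the lower bound. The same statements hold for $u=0$, which gives the comparison with $x^0$.

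*Step 4: the upper bound.* The liars first wait. For $u=0$, estimate (18) holds without the term in $\rho$. By property 4, at some time $t_3=O(\log N)$ a given divide contains at most one agent.

Suppose that such an agent $i$ would remain there until $t_3+2c_1^{-1}\log N$. Starting at $t_3$, and while $i$ is in the divide, use
$$u_i=\frac{\|\phi\|}N,\qquad u_k=\frac{\phi(x_i^0-x_k)-\phi(x_i-x_k)}N\quad(k\ne i).$$
These controls satisfy (2) by the choice of $h$, and keep all other agents on their uncontrolled paths. The displacement $\Delta=x_i-x_i^0$ satisfies $\dot\Delta\ge c_1\Delta+\|\phi\|/N$, so $i$ leaves the divide within time $2c_1^{-1}\log N$. In all cases, after time $O(\log N)$ the arc between two adjacent cores is empty.

The opinions now lie in an interval of length less than $1-R$, where they interact as on the line. Push every agent towards its midpoint, with strength $\rho\|\phi\|$ at distances above $\varepsilon$ and with linear interpolation in between. The interactions only move the extreme agents inwards. After time $O(1/\rho)$, all agents are therefore within $\varepsilon$ of the midpoint. A common control then translates this point to $x_d$ in a further time $O(1/\rho)$. $\blacksquare$

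## 6 A single public lie

We assume (H3) throughout this section. Liars obeying (3) cannot make a correction at the lattice, so we need a single uncontrolled trajectory from the uniform state to the goal.

Let $\mathcal U$ be the set of values taken by solutions of (4) that decay exponentially in the supremum norm as $t\to-\infty$. It is invariant under the flow and under shifts of labels. It lies in the space $L_0^2$ of mean-zero functions.

### 6.1 Trajectories leaving the uniform state

**Proposition 6.1.** *Let $\gamma$ be as in (10), and let $t_1\in\mathbb R$. Consider the solutions of $\dot\zeta=J(\gamma(t))\zeta$ that decay exponentially in the supremum norm as $t\to-\infty$. Their values $\zeta(t_1)$ form a dense subspace of $L_0^2$.*

**Proof**: The linearised flow is invertible on $L_0^2$, so we may choose the time. Put $\lambda=\lambda_n$ and $D(t)=J(\gamma(t))-L$. Choose the time so early that, after relabelling it as zero, $D(t)$ has $L^2$ operator norm at most $\frac\lambda6e^{\lambda t}$ for $t\le0$.

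Let $\Pi^+$ project onto the modes with $\lambda_k>\lambda/2$. For a mean-zero trigonometric polynomial $f$, consider
$$\zeta(t)=e^{tL}f+\int_{-\infty}^te^{(t-t')L}\Pi^-D\zeta\,dt'-\int_t^0e^{(t-t')L}\Pi^+D\zeta\,dt'.$$
On its range of integration, each propagator has $L^2$ norm at most $e^{\lambda(t-t')/2}$. Together, the integrals are thus bounded by $\frac13e^{\lambda t/2}\sup\|\zeta\|_2$. Since $\lambda_k>0$ for all $k\ne0$, the term $e^{tL}f$ is bounded by $\|f\|_2$ and decays exponentially. The contraction principle gives a solution that decays exponentially in $L^2$ and has $\|\zeta(0)-f\|_2\le\frac12\|f\|_2$.

In (7) we have $\|\mathcal K_\gamma\zeta\|\le C\|\zeta\|_2$, and the multiplier $v_\gamma'(X)$ is uniformly exponentially small. Integrating from $-\infty$ with an integrating factor therefore gives exponential decay in the supremum norm as well.

Our subspace thus comes within $\frac12\|f\|_2$ of every $f$ in a dense subset of $L_0^2$. Its orthogonal complement must be zero. $\blacksquare$

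**Proposition 6.2.** *The measures $\mu_\xi$ with $\xi\in\mathcal U$ are $W_2$-dense among the probability measures on $\mathbb T$.*

**Proof**: Take $n$ large. Let $Q$ denote averaging over cells, and let $E=QL_0^2$, a space of dimension $n-1$. We first show that the $L^2$ closure of $\mathcal U$ contains a neighbourhood of $\xi^*$ in $\xi^*+E$.

*Step 1: a spectral gap.* The operator $J(\xi^*)$ preserves $E$. Its eigenvalues there are $\sum_{m\in\mathbb Z}\lambda_{k+mn}-\psi_n(0)$ for $1\le k<n$. Let $\alpha_n$ be the least of these, and put $\beta_n=\max(-\psi_n)>0$. By (16),
$$\psi_n(0)+\beta_n=\frac{a+o(1)}{8n^2}.$$
If $k$ and $n-k$ both exceed a suitable constant, then (15) gives
$$\sum_m\lambda_{k+mn}\ge\frac34\sum_m\frac a{4\pi^2(k+mn)^2}=\frac{3a}{16n^2\sin^2(\pi k/n)}\ge\frac{3a}{16n^2}.$$
For the remaining $k$, the sum is bounded below by a positive constant. Hence $\alpha_n>\beta_n$ for large $n$. Fix such an $n$, and numbers $\beta_n<\beta<\alpha<\alpha_n$.

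*Step 2: an invariant cone.* Suppose that $\|\xi-\xi^*\|_2\le r$. Then $\mathcal K_\xi-\mathcal K_{\xi^*}$ has Hilbert-Schmidt norm $O(r)$, and $v_\xi'\le\beta_n+Cr$. For $e\in E$, we also have $\|(J(\xi)-J(\xi^*))e\|_2\le Cr\|e\|\le C\sqrt n\,r\|e\|_2$. If $Qw=0$, then $\mathcal K_{\xi^*}w=0$. For small $r$, it follows that $v_\xi'\le\beta$ and
$$\langle J(\xi)e,e\rangle\ge(\alpha_n-Cr)\|e\|_2^2,\quad\langle J(\xi)w,w\rangle\le\beta\|w\|_2^2,\quad|\langle J(\xi)e,w\rangle|\le Cr\|e\|_2\|w\|_2.$$

Take two mean-zero solutions in this ball, and write their difference as $e+w$ with $e\in E$ and $Qw=0$. The difference evolves by an average of the operators $J(\xi)$, which is symmetric and obeys the same bounds. The cross terms cancel in the first inequality below, and for small $r$ we get
$$\frac d{dt}\big(\|e\|_2^2-\|w\|_2^2\big)\ge2\beta\big(\|e\|_2^2-\|w\|_2^2\big),\qquad\frac d{dt}\|e\|_2\ge\alpha\|e\|_2\ \text{ if }\|w\|_2\le\|e\|_2.\tag{20}$$
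In particular, the cone $\|w\|_2\le\|e\|_2$ is preserved while both solutions stay in the ball.

*Step 3: a family in the cone.* Choose $t_1$ such that $\|\gamma(t)-\xi^*\|_2\le r/2$ for $t\ge t_1$. By Proposition 6.1, there are exponentially decaying linearised solutions $\zeta_\theta$, linear in $\theta\in E$, with $\|\zeta_\theta(t_1)-\theta\|_2\le\frac14\|\theta\|_2$. For small $\omega>0$, the curve $\gamma+\zeta_\theta$ has residual $O(\|\theta\|_2^2e^{\omega t})$ in the past.

Apply Proposition 4.1 in the distant past, and continue to time $t_1$. This corrects the curve by $O(\|\theta\|_2^2)$. For some $\delta<r/8$, we obtain a continuous family of solutions $\xi_\theta(t)\in\mathcal U$, $\|\theta\|_2\le\delta$, with
$$\|\xi_\theta(t_1)-\gamma(t_1)-\theta\|_2\le\tfrac13\|\theta\|_2.$$
The differences $\xi_\theta-\gamma=e_\theta+w_\theta$ lie in the cone at time $t_1$.

*Step 4: aiming the family.* Let $\tau(\theta)\le\infty$ be the first time after $t_1$ at which $\|e_\theta\|_2=r/4$. Until then, $\xi_\theta$ stays strictly inside the ball and (20) applies. The crossing is transversal, so
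$$\Gamma_T(\theta)=e_\theta\big(\min\{T,\tau(\theta)\}\big)$$
is continuous in $T\ge t_1$ and $\theta$. On the sphere $\|\theta\|_2=\delta$, we have $\|\Gamma_T(\theta)\|_2\ge2\delta/3$ and $\|\Gamma_{t_1}(\theta)-\theta\|_2\le\delta/3$.

Fix $e_0\in E$ with $\|e_0\|_2<\delta/2$. By homotopy invariance of the Brouwer degree, for each $T$ there is a $\theta$ with $\Gamma_T(\theta)=e_0$. Necessarily $\tau(\theta)>T$. Call this solution $\xi_T$. Then $Q(\xi_T(T)-\xi^*)\to e_0$ as $T\to\infty$.

It remains to control the spread within cells,
$$\Omega(\xi)^2=\|(I-Q)(\xi-\xi^*)\|_2^2=\frac n2\sum_{j=1}^n\iint_{I_j\times I_j}(X(s)-X(s'))^2\,ds\,ds'.$$
Since $v_\xi'\le\beta$ in the ball, $\Omega$ grows at exponential rate at most $\beta$. For fixed $M$, (20) gives $\|w(T-M)\|_2\le\|e(T-M)\|_2\le\|e_0\|_2e^{-\alpha M}$. Hence
$$\Omega(\xi_T(T))\le e^{\beta M}\big(\|\gamma(T-M)-\xi^*\|_2+\|e_0\|_2e^{-\alpha M}\big).$$
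Letting $T\to\infty$ and then $M\to\infty$, we find that $\xi_T(T)\to\xi^*+e_0$ in $L^2$.

*Step 5: conclusion.* The $L^2$ closure of $\mathcal U$ is invariant under the flow. By Proposition 4.4, it therefore contains every configuration $z_1<\dots<z_n<z_1+1$ with $\sum_j(z_j-j/n)=0$. Shifting labels rotates $\mu_\xi$, which removes the condition on the sum. Finally, the measures with $n$ distinct atoms of equal mass, for large $n$, are $W_2$-dense. $\blacksquare$

### 6.2 Choosing the lie

**Proof of Theorem 3.2**: By (1) and (3), the $N+K$ agents together solve (4), with time multiplied by $1+\rho$. By Proposition 6.2, choose a solution $\bar\xi$ with $\|\bar\xi(t)\|\le Ce^{c_2t}$ for $t\le0$, where $c_2>0$, and with $W_2(\mu_{\bar\xi(\bar t)},\mu)<\varepsilon/2$ at some time $\bar t$. Fix $\omega\in(0,c_2)$ different from every $\lambda_k$. After a time shift, $\|\bar\xi(t)\|\le r_0$ for $t\le0$, and $\bar t\ge0$.

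Put $\kappa=(N+K)/K$ and $\sigma=c_3/\kappa$. Let $\Theta$ be the ball $\|\theta\|\le\sigma$ in the finite-dimensional range of $\Pi^+$. We take the constant $c_3$ so small that $\kappa\|\theta'\|\le1/2$ on $\Theta$. For $\theta\in\Theta$, define $y_l(0)\in(0,1]$ by
$$y_l(0)-\kappa\big(\theta(y_l(0))-\theta(0)\big)=l/K,\qquad l=1,\dots,K.$$
The distribution function of all $N+K$ opinions is then $x-\theta(x)+\theta(0)+O(\|\xi_0\|+1/N)$.

Let $X^\theta$ be their quantile function, and set $\xi^\theta(s)=X^\theta(s)-s+\theta(0)$. This describes the whole population, rotated by $\theta(0)=o(1)$. It is continuous in $\theta$ in the supremum norm, because order statistics are continuous. By (5), with high probability,
$$\sup_{\theta\in\Theta}\|\xi^\theta-\theta\|\le C(\|\xi_0\|+1/N+\sigma^2)=o(\sigma).$$

Define $T$ by $e^{-\omega T}=\sigma$. Then $\|\bar\xi(-T)\|=o(\sigma)$, and so $q^\theta=\Pi^-(\xi^\theta-\bar\xi(-T))=o(\sigma)$. Proposition 4.1 gives solutions $\bar\xi+\eta^\theta$ on $[-T,0]$, continuous in $\theta$, such that uniformly on $\Theta$
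$$\Pi^-\eta^\theta(-T)=q^\theta,\qquad\|\eta^\theta(-T)\|=o(\sigma),\qquad\|\eta^\theta(0)\|=o(1).$$
The continuous map
$$\theta\mapsto\theta-\Pi^+\xi^\theta+\Pi^+\big(\bar\xi(-T)+\eta^\theta(-T)\big)$$
has size $o(\sigma)$, so it sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point. There, both projections of $\xi^\theta$ agree with those of $\bar\xi(-T)+\eta^\theta(-T)$, so the two functions are equal.

The liars announce the opinions corresponding to this $\theta$. At time $(T+\bar t)/(1+\rho)=O(\log(N/K))$, the whole population is within $o(1)$ of $\bar\xi(\bar t)$. Removing the liars changes its distribution by $O(\sqrt\rho)$ in $W_2$. $\blacksquare$

## 7 Conclusion

For uniformly random opinions on a circle, and kernels and radii as in Theorem 3.1, fast consensus control requires liars on the scale $\sqrt N$. Below this scale the minimal time is $N/K$ up to a logarithm, and above it the minimal time is logarithmic. Under (H3), the optimal order of time needs neither private nor repeated lies if a small fraction of dissenters is tolerated, and the goal may be any distribution. The relative mass of liars tends to zero in both regimes, so a kinetic limit on bounded time intervals cannot tell them apart.

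Several questions remain. We have not established the threshold for the discontinuous kernel, or for the ratio $r_1/r_2=1/2$ simulated in [2]. When a stable mode is present, Remark 3.2 rules out arbitrary outcomes, but it does not rule out fast consensus. We do not know whether the logarithm in Theorem 3.1(b) is needed, and we have not tracked how the constants depend on $R$. Finally, our strategies use exact knowledge of a noiseless population. It would be interesting to see how much of the effect survives with noise or partial observation.

## References

[1] U. Krause. A discrete nonlinear and non-autonomous model of consensus formation. *Communications in Difference Equations*, 227–236, 2000.

[2] S. Glendinning, S. N. Gomes and M.-T. Wolfram. What is the optimal way to lie? From microscopic to kinetic descriptions of consensus control. arXiv:2512.11617, 2025.

[3] S. Wongkaew, M. Caponigro and A. Borzì. On the control through leadership of the Hegselmann-Krause opinion formation model. *Math. Models Methods Appl. Sci.*, 25:565–585, 2015.

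[4] F. Dietrich, S. Martin and M. Jungers. Control via leadership of opinion dynamics with state and time-dependent interactions. *IEEE Trans. Automat. Control*, 63, 2018.

[5] S. Kurz. Optimal control of the convergence time in the Hegselmann-Krause dynamics. arXiv:1411.4814, 2014.

[6] G. Albi, L. Pareschi and M. Zanella. Boltzmann-type control of opinion consensus through leaders. *Phil. Trans. R. Soc. A*, 372:20140138, 2014.

[7] L. Estrada, S. Glendinning and A. Nugent. Speaking of opinions: comparing approaches to modelling opinion manipulation. arXiv:2601.07619, 2026.

[8] J. Garnier, G. Papanicolaou and T.-W. Yang. Consensus convergence with stochastic effects. *Vietnam J. Math.*, 45, 2017.

[9] C. Wang, Q. Li, W. E and B. Chazelle. Noisy Hegselmann-Krause systems: phase transition and the 2R-conjecture. *J. Stat. Phys.*, 166, 2017.

[10] G. Bruno, F. Pasqualotto and A. Agazzi. Emergence of meta-stable clustering in mean-field transformer models. arXiv:2410.23228, 2024.

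[11] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *Proc. FOCS*, 1985.

[12] B. Doerr, L. A. Goldberg, L. Minder, T. Sauerwald and C. Scheideler. Stabilizing consensus with the power of two choices. *Proc. SPAA*, 2011.

[13] T. Shinbrot, E. Ott, C. Grebogi and J. A. Yorke. Using chaos to direct trajectories to targets. *Phys. Rev. Lett.*, 65:3215, 1990.

[14] J. A. Carrillo, D. Kalise, F. Rossi and E. Trélat. Controlling swarms towards flocks and mills. arXiv:2103.07304, 2021.

[15] J. Palis. On Morse-Smale dynamical systems. *Topology*, 8, 1969.

[16] D. Hardin, E. B. Saff, R. Shu and E. Tadmor. Dynamics of particles on a curve with pairwise hyper-singular repulsion. arXiv:2010.05431, 2020.

[17] L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

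[18] P.-L. Lions and S. Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *C. R. Acad. Sci. Paris Sér. I*, 332, 2001.

[19] P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

## A Appendix

A wavelength $\ell\ge1$ is monotone exactly when $g''(z)\le g''(\ell-z)$ for almost every $z\in(0,\ell/2)$. In both examples, the standing assumptions follow directly from the formulas.

### A.1 The profile $(1-z)_+^3$

Here $g''=-6(1-z)(1-2z)$ on $(0,1)$. Let $1\le\ell\le3/2$ and $z<\ell/2$. If $\ell-z<1$, then $g''(\ell-z)-g''(z)=(\ell-2z)(18-12\ell)\ge0$. Otherwise $z\le1/2$, and $g''(z)\le0=g''(\ell-z)$. So every $\ell\in[1,3/2]$ is monotone, which includes (H1).

Next,
$$\frac{\Lambda(\kappa)}{12}=\frac1{\kappa^2}+\frac{\sin\kappa}{\kappa^3}-\frac{4(1-\cos\kappa)}{\kappa^4}=\sum_{m\ge1}(-1)^{m+1}\frac{2m\,\kappa^{2m}}{(2m+4)!}.$$
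For $y=\kappa^2\le18$, the alternating series bound gives
$$30\,\frac{d\Lambda}{dy}\ge1-\frac y{14}+\frac{y^2}{560}-\frac{y^3}{41580}.$$
This cubic is decreasing and exceeds $0.15$ at $y=18$. Hence $\Lambda$ increases strictly from zero on $[0,\sqrt{18}]$, an interval containing $4\pi/3$. For $\kappa\ge4$ we have $\kappa^2\Lambda/12\ge1-\frac14-\frac12>0$. Together with the formula for $g''$, this proves (H3).

For $\kappa\ge2\pi$, the function $(\kappa+\sin\kappa)/\kappa^3$ is decreasing, so
$$\Lambda(\kappa)/12\le1/(4\pi^2)<0.026<\Lambda(3\pi/2)/12.$$
All positive maximisers therefore lie in $(4\pi/3,2\pi)$, which proves (H2).

### A.2 The smoothed indicator

Let $b=r_1/r_2\le1/5$. Take $p=1$ on $[0,b]$ and $p=1-3t^2+2t^3$ on $[b,1]$, where $t=(z-b)/(1-b)$. For $z>0$, $g''$ vanishes outside $[b,1]$. On $(b,1)$,
$$g''(z)=\frac{6q(z)}{(1-b)^3},\qquad q(z)=4z^2-3(1+b)z+2b.$$
The quadratic $q$ is convex, with $q(b)\le0$, $q(3/4)\le0$ and $q(4/5)>0$. Let $1\le\ell\le7/4$ and $z<\ell/2$. There are three cases.

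- If $z<b$, then $\ell-z>4/5$, so $g''(z)=0\le g''(\ell-z)$.
- If $\ell-z>1$, then $z<3/4$, so $g''(z)\le0=g''(\ell-z)$.
- Otherwise, $q(\ell-z)-q(z)=(\ell-2z)(4\ell-3-3b)\ge0$.

So every $\ell\in[1,7/4]$ is monotone, which includes (H1).

When $b=0$,
$$\Lambda(\kappa)=\frac{12\cos\kappa}{\kappa^2}-\frac{60\sin\kappa}{\kappa^3}+\frac{96(1-\cos\kappa)}{\kappa^4}=48\sum_{m\ge1}(-1)^{m+1}\frac{m(m+1)\kappa^{2m}}{(2m+4)!}.$$
For $y=\kappa^2\le13$, the same argument as in A.1 gives
$$\frac{15}2\,\frac{d\Lambda}{dy}\ge1-\frac{3y}{28}+\frac{y^2}{280}-\frac{y^3}{16632}>0.07.$$
For $\kappa\ge2\pi$, we have $\Lambda(\kappa)\le12\kappa^{-2}+60\kappa^{-3}+192\kappa^{-4}<0.7<\Lambda(\pi)$. Since $(8\pi/7)^2<13$, all positive maximisers lie in the open interval $(8\pi/7,2\pi)$.

As $b\to0$, the function $g'$ converges in $L^1$, so $\Lambda$ converges uniformly. For sufficiently small $b$ the maximisers therefore remain in this interval, which proves (H2).
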